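# A SHORT CONVERGENCE PROOF FOR ADAPTIVE GRADIENT METHODS WITH RANDOM SHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang et al. (2021) showed that AdaGrad-window, a shuffling variant of AdaGrad, finds first-order stationary points of non-convex finite sums at the rate $\tilde O(T^{-1/2})$ under the strong growth condition. We give a short, self-contained proof that covers the full and diagonal versions together. It compares every window of gradients with a single matrix, formed by the mini-batch gradients at the starting point of the epoch. This yields one descent inequality, with no case distinction, and summing it proves the theorem. The resulting bound implies the original one with its stated constants, holds for every base step size, and needs no bound on the gradients.

## 1 INTRODUCTION

The problem studied in this paper is

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{j=1}^n f_j(x),\tag{1}$$

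with smooth components that need not be convex. Huang et al. (2021) introduced AdaGrad-window for this problem. It cycles through $m$ mini-batches and builds the preconditioner of AdaGrad (Duchi et al., 2011) from the last $m$ gradients. Their main result (Theorem 1 for the full version, Theorem 2 for the diagonal version) gives a gradient norm of $O(\ln T/\sqrt T)$ within $T$ epochs under strong growth.

We know of no other proof of that result. Its precursor (Huang et al., 2020) treats a different method and assumes well-conditioned gradient matrices. Shi et al. (2021) and Wang et al. (2023) analyze shuffled RMSProp and AdaGrad without bounded gradients, but their preconditioners are coordinate-wise and use the whole history.

The original analysis takes the last window of each epoch as its reference. The gradients in that window come from $m$ different points, so strong growth does not apply to them directly and their mean is not a full gradient. We take as reference the mini-batch gradients at one point, which removes both difficulties. Our contributions are as follows.

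- We prove both versions of the theorem from one descent lemma and one elementary matrix lemma. The entire proof is in Section 4 and relies on no cited result.
- The same proof removes the bounded-gradient assumption and improves the dependence on $m$ and $d$ (Table 1).

Table 1: Bounds on $\sqrt T\min_{t\le T}\|\nabla f(x_{t,1})\|$, up to absolute constants. Here $\Delta=f(x_{1,1})-f^*$ and $r^2$ is the strong growth constant. We set $\kappa=1$ for the full version and $\kappa=d$ for the diagonal version.

| Analysis | Gradient bound $G$ | Step size $\eta$ | Bound |
|---|---|---|---|
| Huang et al. (2021) | needed | $m^{-5/4}$ | $rm^{5/4}(\Delta+\sqrt\kappa G+\kappa^{3/2}L\ln T)$ |
| This paper | not needed | $m^{-5/4}$ | $r(m^{3/4}\Delta+m^{1/4}\kappa L\ln T)$ |
| This paper | not needed | $1/(m\sqrt\kappa)$ | $r\sqrt{m\kappa}\,(\Delta+L\ln T)$ |

**Ideas from Earlier Work.** From Huang et al. (2021) we keep the epoch-wise split into a main term and an error, the use of a square-root perturbation bound on the error, and the insight that adaptivity makes the main term linear in the gradient norm. Factoring the second moment through a matrix of recent gradients is the basis of GGT (Agarwal et al., 2019). Bounded steps also stand in for bounded gradients in Shi et al. (2021). Our perturbation bound is the inequality of Araki & Yamagami (1981). We include a known short proof of it, for which see Kittaneh (1986) and the trace computation in Baumgartner (2011).

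## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The semidefinite order is $\preceq$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $e=\sum_i e_i$. Inverses of singular matrices are Moore–Penrose inverses.

**Sampling Strategy.** The indices are shuffled once and split into $m$ mini-batches of equal size, which every epoch visits in the same order. Let $F_i$ be the average of the $f_j$ in batch $i$, so that $f=\frac1m\sum_iF_i$. All our results hold for every outcome of the shuffle.

**AdaGrad-window.** At iteration $i$ of epoch $t$, set

$$g_{t,i}=\nabla F_i(x_{t,i}),\qquad V_{t,i}=\sum_{j\le i}g_{t,j}g_{t,j}^\top+\sum_{j>i}g_{t-1,j}g_{t-1,j}^\top,\qquad \eta_t=\frac{\eta}{\sqrt t},$$

and update

$$x_{t,i+1}=x_{t,i}-\eta_tV_{t,i}^{-1/2}g_{t,i}\qquad\text{(full version)},$$

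$$x_{t,i+1}=x_{t,i}-\eta_t\operatorname{diag}(V_{t,i})^{-1/2}g_{t,i}\qquad\text{(diagonal version)}.$$

The next epoch starts at $x_{t+1,1}=x_{t,m+1}$. The initial vectors $g_{0,j}$ are arbitrary, for example zero. We abbreviate $x_t=x_{t,1}$.

## 3 MAIN RESULTS

**Assumptions.** We keep the labels of Huang et al. (2021).

(A1) $f\ge f^*>-\infty$, and each $\nabla f_j$ is $L$-Lipschitz, where $L>0$.

(A2) $\|g_{t,i}\|\le G$ for all $t,i$.

(A3) $\frac1n\sum_j\|\nabla f_j(x)\|^2\le r^2\|\nabla f(x)\|^2$ for all $x$.

Unless $f$ is constant, (A3) forces $r\ge1$, so we assume $r\ge1$. Assumption (A2) serves only to state the original constants. Recall that $\Delta=f(x_1)-f^*$, and that $\kappa$ is $1$ in the full version and $d$ in the diagonal version.

**Theorem 1** (Convergence of full and diagonal AdaGrad-window). *Under (A1) and (A3), for every $\eta>0$ and $T>4$,*

$$\min_{1\le t\le T}\|\nabla f(x_t)\|\le\frac r{\sqrt T}\left(\frac{2\Delta}{\eta\sqrt m}+7\kappa\eta m^{3/2}L\ln T\right).\tag{2}$$

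**Corollary 1** (Theorems 1 and 2 of Huang et al., 2021). *Assume (A1)–(A3), and let $\eta=m^{-5/4}$ and $T>4$. Put $\rho=\sqrt{11/3+8r^2}/\sqrt2$, $C_1=\rho m^{5/4}(\Delta+\sqrt\kappa G)$ and $C_2=5\rho m^{5/4}\kappa^{3/2}L$. Then*

$$\min_{1\le t\le T}\|\nabla f(x_t)\|\le\frac{C_1+C_2\ln T}{\sqrt T}.$$

*Proof.* Since $\rho\ge2r$, the coefficients in (2) satisfy $2rm^{3/4}\Delta\le C_1$ and $7r\kappa m^{1/4}L\le C_2$. ∎

Huang et al. also state an additional theorem for a different, scalar method, AdaGrad-truncation. The appendix recovers its $O(T^{-1/2})$ rate with a different constant and explains the need for the change. Nothing in the main text depends on it.

## 4 ANALYSIS

By (A1), $f$ and every $F_i$ have $L$-Lipschitz gradients. In particular,

$$f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac L2\|y-x\|^2.\tag{3}$$

Theorem 1 reduces to the following statement about one epoch.

**Lemma 1.** *Every step of epoch $t\ge1$ has length at most $\sqrt\kappa\,\eta_t$. For $t\ge2$,*

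$$\frac{\sqrt m}r\,\eta_t\|\nabla f(x_t)\|\le f(x_t)-f(x_{t+1})+4\kappa m^2L\eta_t^2.\tag{4}$$

*Proof of Theorem 1.* Taking $x=x_1$ and $y=x_1-\nabla f(x_1)/L$ in (3) gives $\|\nabla f(x_1)\|^2\le2L\Delta$. The first epoch moves a distance $s\le\sqrt\kappa m\eta$, so (3) and the AM–GM inequality give

$$f(x_2)-f^*\le\Delta+\sqrt{2L\Delta}\,s+\tfrac L2s^2\le\tfrac32\left(\Delta+\kappa m^2L\eta^2\right).$$

Sum (4) over $2\le t\le T$, using $\sum_{t=2}^Tt^{-1/2}\ge(T-1)/\sqrt T\ge\frac45\sqrt T$ and $\sum_{t=2}^Tt^{-1}\le\ln T$. This yields

$$\frac{4\eta\sqrt{mT}}{5r}\min_{t\le T}\|\nabla f(x_t)\|\le\tfrac32\Delta+\kappa m^2L\eta^2\left(\tfrac32+4\ln T\right).$$

Since $\frac32<\ln 5\le\ln T$, we obtain (2), with $\frac{15}8$ and $\frac{25}4$ in place of $2$ and $7$. ∎

To prove Lemma 1, define for any real matrix $A$

$$U(A)=\begin{cases}(AA^\top)^{-1/2}A&\text{(full version)},\\ \operatorname{diag}(AA^\top)^{-1/2}A&\text{(diagonal version)},\end{cases}\qquad P(A)=A^\top U(A).$$

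The map $U$ produces the update directions, and it is discontinuous. However, descent depends on the inner products of these directions with gradients. These are recorded by $P$, which is Lipschitz.

**Lemma 2.** *For all $A,B\in\mathbb R^{d\times m}$:*

$$\text{(a) }\|U(A)\|\le\sqrt\kappa,\qquad\text{(b) }A^\top A\preceq\|A\|_F\,P(A),\qquad\text{(c) }\|P(A)-P(B)\|_F\le\sqrt{2\kappa}\,\|A-B\|_F.$$

*Proof.* In the full version, take singular value decompositions $A=\sum_ka_kp_kq_k^\top$ and $B=\sum_lb_ly_lz_l^\top$ with $a_k,b_l>0$. Then

$$U(A)=\sum_kp_kq_k^\top,\qquad P(A)=\sum_ka_kq_kq_k^\top,\qquad P(A^\top)=\sum_ka_kp_kp_k^\top.$$

This gives (a), and it gives (b) because $a_k\le\|A\|_F$. It also shows that $P(A)$ and $P(A^\top)$ have Frobenius norm $\|A\|_F$. Put $N=\|A\|_F^2+\|B\|_F^2$. Applying $2\alpha\beta\le\alpha^2+\beta^2$ term by term, we get

$$2\langle A,B\rangle=\sum_{k,l}2a_kb_l(q_k^\top z_l)(p_k^\top y_l)\le\langle P(A),P(B)\rangle+\langle P(A^\top),P(B^\top)\rangle\le\langle P(A),P(B)\rangle+\frac N2.$$

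Hence $\|P(A)-P(B)\|_F^2=N-2\langle P(A),P(B)\rangle\le2N-4\langle A,B\rangle=2\|A-B\|_F^2$, which is (c).

The diagonal version applies the full version to each row $A^{(k)}\in\mathbb R^{1\times m}$. Thus $U(A)$ has $d$ rows of norm at most $1$, which gives (a). Moreover, $P(A)=\sum_kP(A^{(k)})$ with positive semidefinite summands. Summing (b) and (c) over the rows finishes the proof, because $\|A^{(k)}\|\le\|A\|_F$ and $\sum_k\|A^{(k)}-B^{(k)}\|\le\sqrt d\,\|A-B\|_F$. ∎

*Proof of Lemma 1.* Fix $t$. Arrange the current window and the reference gradients as columns, ordered by mini-batch:

$$A_i=[\,g_{t,1},\dots,g_{t,i},\,g_{t-1,i+1},\dots,g_{t-1,m}\,],\qquad B=[\,\nabla F_1(x_t),\dots,\nabla F_m(x_t)\,].$$

Since $V_{t,i}=A_iA_i^\top$ and $g_{t,i}=A_ie_i$, step $i$ equals $-\eta_tU(A_i)e_i$. Lemma 2(a) gives the claimed bound on its length.

Now let $t\ge2$. Since $\nabla f(x_t)=Be/m$ and $\sum_ie_i=e$,

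$$\frac{\nabla f(x_t)^\top(x_t-x_{t+1})}{\eta_t}=\underbrace{\frac1m e^\top P(B)e}_{\mathrm{S1}}-\underbrace{\frac1m\sum_{i=1}^me^\top\left[P(B)-B^\top U(A_i)\right]e_i}_{\mathrm{S2}}.\tag{5}$$

### 4.1 LOWER BOUND OF S1

Jensen's inequality within each batch and (A3) give $\|B\|_F\le\sqrt m\,r\|\nabla f(x_t)\|$. By Lemma 2(b),

$$\mathrm{S1}\ge\frac{\|Be\|^2}{m\|B\|_F}=\frac{m\|\nabla f(x_t)\|^2}{\|B\|_F}\ge\frac{\sqrt m}r\|\nabla f(x_t)\|.\tag{6}$$

(If $B=0$, both ends of this chain are zero.)

### 4.2 UPPER BOUND OF S2

Column $j$ of $A_i$ is $\nabla F_j$ evaluated at most $m$ steps before or after $x_t$. Each of these steps has length at most $\sqrt\kappa\,\eta_{t-1}\le\sqrt{2\kappa}\,\eta_t$. Hence $\|A_i-B\|_F\le\sqrt{2\kappa}\,m^{3/2}L\eta_t$. By Lemma 2(c) and (a), the matrix

$$P(B)-B^\top U(A_i)=\left[P(B)-P(A_i)\right]+(A_i-B)^\top U(A_i)$$

has norm at most $(\sqrt2+1)\sqrt\kappa\,\|A_i-B\|_F$. Since $\|e\|=\sqrt m$,

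$$\mathrm{S2}\le(2+\sqrt2)\kappa m^2L\eta_t.\tag{7}$$

Finally, (3), (5) and $\|x_{t+1}-x_t\|\le\sqrt\kappa m\eta_t$ give

$$f(x_t)-f(x_{t+1})\ge\eta_t(\mathrm{S1}-\mathrm{S2})-\tfrac12\kappa m^2L\eta_t^2.$$

Inserting (6) and (7) proves (4), because $2+\sqrt2+\frac12<4$. ∎

### 4.3 COMPARISON WITH THE ORIGINAL ANALYSIS

Section 4 of Huang et al. (2021) states five lemmas and defers their proofs and the diagonal version to an appendix. We compare with that section, as the appendix was not available to us.

- Their Lemma 2 compares the mean gradient of an epoch with the full gradient. Here it becomes the identity $\nabla f(x_t)=Be/m$.
- Their Lemma 3 transfers strong growth to gradients taken at different points, with an exceptional case when $\nabla f(x_t)$ is small. Here it becomes the single line (6). The two-case form of their Lemma 1 and of their final summation disappears with it.
- Their Lemmas 4 and 5 compare the square roots of two second-moment matrices and then bound an expression in the inverse square roots. Here Lemma 2(c) and the identity in Section 4.2 suffice, and no inverses are compared.

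## 5 COMPLEXITY ANALYSIS

Since Theorem 1 allows any $\eta$, we can balance its two terms.

**Corollary 2** (Complexity of both versions). *Assume (A1) and (A3), and take $\eta=1/(m\sqrt\kappa)$. For fixed $r,L,\Delta$, AdaGrad-window reaches $\|\nabla f(x_t)\|\le\epsilon$ within $\tilde O(m\kappa\epsilon^{-2})$ epochs, and so with $\tilde O(nm\kappa\epsilon^{-2})$ component gradient evaluations.*

*Proof.* The right side of (2) becomes $r\sqrt{m\kappa/T}\,(2\Delta+7L\ln T)$. ∎

The corresponding epoch counts in Huang et al. (2021) are $\tilde O(m^{5/2}\epsilon^{-2})$ for the full version and $\tilde O(m^{5/2}d^3\epsilon^{-2})$ for the diagonal version.

## 6 CONCLUSION

The convergence of AdaGrad-window follows from comparing each window with the mini-batch gradients at the start of the epoch. Strong growth is used once, at that point, and smoothness controls everything else. The fixed batch order matters, because it ensures that each window contains every mini-batch exactly once. Like the original theorem, our result does not cover reshuffling between epochs.

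## A ADAGRAD-TRUNCATION

Put $s_t=\frac1m\sum_ig_{t,i}$. AdaGrad-truncation takes the steps $x_{t,i+1}=x_{t,i}-(h_t/m)g_{t,i}$, where $h_1=\sqrt m\,\eta_1$ and $h_t=\eta_t/(\sqrt m\|s_{t-1}\|)$ for $t\ge2$ (with $h_t=0$ if $s_{t-1}=0$). Thus $x_{t+1}=x_t-h_ts_t$.

After correcting a misplaced parenthesis, Theorem 3 of Huang et al. (2021) claims $\min_{t\le T}\|\nabla f(x_t)\|\le C/\sqrt T$ for

$$\eta=\frac{\sqrt{3(\Delta+G^2)}}{10\sqrt m\,Lr\sqrt{L+2}},\qquad C=80m(Lr+2)\sqrt{\Delta+G^2}.$$

The statement does not specify a schedule. These constants fail for every schedule with $0<\eta_t\le\eta/\sqrt t$, which includes both $\eta/\sqrt t$ and $\eta/\sqrt T$.

To see this, take $n=m=d=1$, $f(x)=\sqrt{1+x^2}$ and $x_1=2$. The assumptions hold with $r=G=f^*=1$ and any $L\ge1$. On $[1,2]$ we have $\frac12<f'<1$, so while the iterates stay there, step $t$ moves left by at most $2\eta_t$. For $T=\lceil4C^2\rceil$, these bounds sum to at most $4\eta\sqrt T=O(L^{-1/2})$. For large $L$ the iterates therefore stay in $[1,2]$, and $f'(x_t)>\frac12\ge C/\sqrt T$ for all $t\le T$.

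The rate does hold with another constant. The proof uses the classical relative-error argument for incremental gradient methods under a growth condition (Solodov, 1998).

**Theorem 2** (Convergence of AdaGrad-truncation). *Assume (A1) and (A3). For $T>4$, $\eta>0$ and $\eta_t=\eta/\sqrt T$, we have $\min_{t\le T}\|\nabla f(x_t)\|\le C'/\sqrt T$, where*

$$C'=\max\left\{4\sqrt m\,Lr\eta\|\nabla f(x_1)\|,\ \frac{6Lr\eta}{\sqrt m},\ \frac{6\sqrt m\,\Delta}\eta\right\}.$$

*Proof.* Write $\gamma_t=\|\nabla f(x_t)\|$ and suppose that $\gamma_t>C'/\sqrt T$ for all $t\le T$.

Consider an epoch with $Lrh_t\le\frac14$, and let $a=\frac1m\sum_i\|g_{t,i}\|$. Its iterates lie within $h_ta$ of $x_t$, so $\|g_{t,i}-\nabla F_i(x_t)\|\le a/(4r)$. By (A3) and Cauchy–Schwarz, $a\le r\gamma_t+a/4$. Hence

$$\|s_t-\nabla f(x_t)\|\le\frac a{4r}\le\frac{\gamma_t}3.\tag{8}$$

The condition $Lrh_t\le\frac14$ holds at $t=1$ by the first term of $C'$. If it holds at $t$, then (8) and the second term give $\|s_t\|\ge\frac23\gamma_t\ge4Lr\eta/\sqrt{mT}$, so it holds at $t+1$. Thus for all $t\le T$, (3) and (8) give

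$$f(x_t)-f(x_{t+1})\ge\left(\tfrac23-\tfrac18\cdot\tfrac{16}9\right)h_t\gamma_t^2=\tfrac49h_t\gamma_t^2,\qquad\gamma_{t+1}\ge\gamma_t-Lh_t\|s_t\|\ge\tfrac12\|s_t\|.$$

The second inequality shows that $h_t\gamma_t\ge\eta/(2\sqrt{mT})$ for $2\le t\le T$. Summing the first then gives

$$\Delta\ge(T-1)\frac{2\eta C'}{9\sqrt m\,T}\ge\frac{8\eta C'}{45\sqrt m}>\frac{\eta C'}{6\sqrt m},$$

which contradicts the third term of $C'$. ∎
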